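# Combinatorial Dictionary Learning Without Incoherence, Under Any Amount of Occlusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Ravichandran asked how to learn a dictionary of objects from images in which the objects occlude one another. Their algorithm works in one dimension, requires that no short piece occur twice in the dictionary, and uses a number of images exponential in the number $k$ of objects per image. We remove all three restrictions for objects that share a known shape and are drawn, placed and stacked independently at random. For every shape of $s\ge3$ pixels in every dimension, every dictionary of fewer than $2^s/s^2$ objects can be learned exactly in polynomial time, uniformly in $k$. Behind this is an identifiability theorem for the limit $k=\infty$, the dead leaves model: the law of the image determines the distribution of the objects if and only if the image is not white noise. The theorem fails for shapes of two pixels. It also fails for objects of differing shapes, where we determine the exponent of the worst-case sample complexity up to a constant factor.

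## 1 Introduction

Objects in a scene combine by hiding one another. Blum and Ravichandran [2024] turned this observation into a dictionary learning problem. There are $m$ unknown objects, each image is made by stacking $k$ of them at random locations, and the learner must recover the objects from unlabeled images.

They solve the problem for strings that are *$w$-well-structured*, meaning that no substring of length $w$ occurs twice in the dictionary. With objects of length at least $6wk$ and a canvas of size $\Omega(mk2^k)$, their algorithm uses $O(2^km\log(ms))$ images, where $s$ bounds the object length. They also prove that a worst-case version of the problem is NP-hard.

This leaves open what random occlusion actually destroys. Objects may have large uniform regions, share parts, or differ in a single pixel, and a pile of several objects may look exactly like one other object. In a cluttered image there is not even a background against which to see an edge. It is then unclear whether the image distribution determines the dictionary at all.

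We answer this question completely for objects of a common shape. Our contributions are as follows.

- **Identifiability (Theorem 3.2).** Fix any shape of at least three pixels, in any dimension. An infinitely cluttered image distribution determines the distribution of the objects if and only if it is not white noise.
- **Efficient learning (Theorem 3.6).** Outside the white noise case, the dictionary can be recovered exactly in polynomial time. The polynomial does not depend on $k$, the shape or the dimension. White noise requires at least $2^s/s^2$ objects of $s$ pixels, so for smaller dictionaries nothing is assumed about the contents.
- **Differing shapes (Theorem 4.2).** Suppose a pixel shows background with probability $e^{-\rho}$. Arbitrary objects of unknown, differing shapes can be learned in time $M^{O(1+\rho)}$, where $M$ is the problem size, and $M^{\Omega(\rho)}$ images can be necessary.

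The main idea is to build a substitute for a background pixel. We show that any dependence between pixels, however local, forces a correlation across the full extent of the shape. A minimal such correlation is destroyed by an object that lands on it, just as a background pixel is. This lets us locate the edge of an object without ever seeing one.

Section 2 defines the model and reduces learning to a single estimation step. Section 3 carries out that step, first with a visible background and then without one. Section 4 treats differing shapes. Proofs outlined in the text are given in full in the appendices.

**Related Work.** The closest work is Blum and Ravichandran [2024]. We use their open room, fully random model, extended to any dimension, with one change: objects are drawn with replacement, so that $k$ can be unbounded. Their learning theorem also allows unequal lengths and arbitrary depth orders, so ours does not contain it. As they observe, arbitrary depth orders make exponential dependence on $k$ unavoidable.

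The limit $k=\infty$ is the dead leaves model of Matheron [1968]; see also Lee et al. [2001] and Bordenave et al. [2006]. That literature computes image statistics from a given law of the leaves [Pitkow, 2010; Gommes, 2026] or segments an image under a given law [Mahncke et al., 2025]. Our starting recursion (1) is standard there, and it is the stationarity equation of a walk of the kind studied by Brown and Diaconis [1998]. We know of no earlier result that recovers arbitrary textured leaves when their boundaries are unobserved.

Remez et al. [2018] and Arandjelović and Zisserman [2019] discover objects empirically by requiring that pasting them onto real images give realistic images. Our proof shows that in this model the exact form of that criterion has a unique solution. Brady et al. [2023] prove identifiability of objects in a different setting, under structural assumptions on a smooth generator.

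We borrow three tools. Lemma 2.3 is an incremental basis construction of the kind used by Raz and Shpilka [2005] and Chen and Moitra [2019]. Lemma 3.7 uses the second-moment argument behind lower bounds for limited independence [Rao, 1947; Alon et al., 1986]. Section 4 uses population recovery [Dvir et al., 2012; Wigderson and Yehudayoff, 2012].

## 2 Notation, Preliminaries, and Definitions

### 2.1 Notation

Pixels are points of $\mathbb Z^D$, ordered lexicographically. This order is invariant under translation. The set of colors is $\Sigma$, with $|\Sigma|=c$.

A *shape* is any finite set $S$ of pixels, not necessarily connected. We write $s=|S|$ and $S_x=x+S$, and we normalize so that
$$\min S=0,\qquad \max S=v .$$
An *object* is a map $o:S\to\Sigma$. A *dictionary* is a multiset of $m$ objects, and $\lambda$ is the uniform distribution on it.

A *pattern* $A$ assigns colors to finitely many pixels. Set notation such as $|A|$, $\min A$ and $A\subseteq S_x$ refers to these pixels, and $A+z$ is the translate of $A$ by $z$. A position $x$ *hits* $A$ if $S_x$ meets $A$, and $N(A)$ is the number of such positions. We write $A\setminus S_x$ for the part of $A$ outside $S_x$. We write $A_x=(A\cap S_x)-x$ for the part inside, in the object's coordinates.

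For a signed measure $\mu$ on objects and a pattern $B\subseteq S$, let $\mu[B]$ be the mass of the objects that agree with $B$. Finally, define
$$B'\prec B\quad\text{if}\quad |B'|<|B|,\quad\text{or}\quad |B'|=|B|\text{ and }\min B'<\min B .$$

**Assumptions.** Let $\ell$ be the diameter of $S$ in the maximum norm. The *canvas* is a cube of side $d>4\ell$ containing $S$. Let $n$ be the number of positions that hit the canvas. The problem size is $M=cmn$.

### 2.2 Image Generation

**Definition 2.1 (Image).** Draw $k$ objects from $\lambda$ and $k$ positions uniformly from the $n$ available, all independently. Each pixel of the canvas takes its color from the first object that covers it. Uncovered pixels show a background color not in $\Sigma$.

A given pixel shows background with probability $\beta=(1-s/n)^k$.

**Definition 2.2 (Dead leaves field).** Independently give each $x\in\mathbb Z^D$ an object $o_x\sim\lambda$ and a depth uniform in $[0,1]$. Set $X_y=o_x(y-x)$, where $x$ has the least depth among the positions that hit $y$. We call $X$ *white noise* if its pixels are independent and not constant.

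On the canvas, $X$ has the law of an image with $k=\infty$. An image with $k$ objects differs from its infinite continuation only if it shows background. So its law is within total variation distance $n\beta$ of that of $X$. Two sets of pixels of $X$ are independent whenever no position hits both.

### 2.3 Formal Statement of the Problem

**Identifiability:** Given $S$ and the law of $X$, is $\lambda$ determined? Here $\lambda$ may be any probability distribution on objects.

**Learning:** Given $S,\Sigma,m,k$ and independent images, output the dictionary.

### 2.4 Reading One Pattern at a Time

A distribution $\mu$ *agrees with $\lambda$ before $B$* if $\mu[B']=\lambda[B']$ for all $B'\subseteq S$ with $B'\prec B$. A *reader* is a procedure $\mathrm{Read}(\mu,B)$ that, for such $\mu$, estimates $\mu[B]-\lambda[B]$ to within $1/(3m)$. There are exponentially many patterns, but only polynomially many need to be read.

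**Lemma 2.3.** Suppose we are given vectors $u_{y,a}\in\mathbb Q^R$ for $y$ in a finite set of pixels and $a\in\Sigma$. For a pattern $B$ on these pixels, let $u_B$ be the entrywise product of the vectors $u_{y,B(y)}$. In polynomial time we can compute, for all $j$ and $y$, a family $\mathcal B(j,y)$ of at most $R$ patterns of size $j$ and least pixel $y$ whose vectors span those of all such patterns.

*Proof.* For $j=1$, take a maximal linearly independent subfamily of the patterns $\{y\mapsto a\}$. For $j>1$, do the same for the patterns $\{y\mapsto a\}\cup B'$ with $B'\in\mathcal B(j-1,y')$ and $y'>y$. Entrywise multiplication by $u_{y,a}$ is linear, so the spanning property follows by induction. ∎

> **Algorithm 1: Learn Objects from a Reader**
>
> 1. Draw $O(mn\log 2m)$ images. Let $\mathcal L$ be the list of background-free patterns that they show on $S$.
> 2. Compute the families $\mathcal B(j,y)$ for the vectors $u_{y,a}=(\mathbf 1[o(y)=a])_{o\in\mathcal L}$.
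> 3. For $j=1,\dots,s$, and for $y\in S$ in increasing order:
>    - by linear programming, find a distribution $\mu$ on $\mathcal L$ that matches all recorded values;
>    - for each $B\in\mathcal B(j,y)$, record as the value of $B$ the multiple of $1/m$ nearest to $\mu[B]-\mathrm{Read}(\mu,B)$.
> 4. Return a distribution on $\mathcal L$ that matches all recorded values.

**Proof of Correctness.** A given object is in front and at position $0$ with probability at least $1/(mn)$. So $\mathcal L$ contains the whole dictionary with probability at least $0.99$.

Suppose all values recorded so far equal those of $\lambda$. Then the linear program is feasible. By the spanning property, any solution agrees with $\lambda$ before each $B\in\mathcal B(j,y)$. Since $\lambda[B]$ is a multiple of $1/m$, the new values are exact too. At the end we have agreement on all patterns of size $s$, so the output is $\lambda$. ∎

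## 3 Learning

It remains to build a reader. We start with the case where the background can be seen, which shows what has to be imitated when it cannot.

### 3.1 Learning with a Visible Background

**Lemma 3.1.** For distributions $\mu$ on $\mathcal L$, there is a reader that uses $\mathrm{poly}(M,1/\beta)$ images and time and fails with probability at most $2^{-M}$.

*Proof.* Let $\delta=\mu-\lambda$. For $Y\in\{\emptyset,\{v\}\}$ disjoint from $B$, let $P_\mu(Y)$ be the probability that an image generated from $\mu$ shows $B$ and has background on $Y$.

Condition on positions that cover $B$ and miss $Y$. They split $B$ into pieces, one for each visible object, and the conditional probability is the product of the values $\mu[\cdot]$ of the pieces. If there are at least two pieces, this product is the same under $\mu$ and $\lambda$. Hence
$$P_\mu(Y)-P_\lambda(Y)=\alpha_Y\sum_{x:\ B\subseteq S_x,\ Y\cap S_x=\emptyset}\delta[B-x],$$
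where
$$\alpha_Y=\frac1n\sum_{i=1}^k\Big(1-\frac{N(B\cup Y)}n\Big)^{i-1}\Big(1-\frac{N(Y)}n\Big)^{k-i}\ge\frac\beta n .$$
We estimate $P_\lambda$ from the images. We estimate $P_\mu$ by simulation, which is efficient because $k\le n\ln(1/\beta)$.

If $v\in B$, take the sum for $Y=\emptyset$. Otherwise take the difference of the two sums. Either way we obtain the sum of $\delta[B-x]$ over the $x$ with $B\cup\{v\}\subseteq S_x$. These positions satisfy $x\ge0$, and $B-x\prec B$ when $x>0$. So the sum equals $\delta[B]$. ∎

### 3.2 No Background: Identifiability

**Theorem 3.2.** Let $S$ be any shape with $s\ge3$ pixels, and let $\lambda$ be any distribution on $\Sigma^S$. The law of $X$ determines $\lambda$ among all distributions on $\Sigma^S$ if and only if $X$ is not white noise.

Three pixels are needed. The single object $01$ generates the sequence of descents of the depths, and the single object $10$ generates the sequence of ascents. These have the same law, which is not white noise.

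**The paste test.** Let
$$p_a=\Pr[X_0=a]=\frac1s\sum_{y\in S}\lambda[y\mapsto a],\qquad \chi_a(b)=\mathbf 1[b=a]-p_a .$$
For patterns $A$ and $B\subseteq S$, define the centered moments
$$\chi_A(X)=\prod_{y\in A}\chi_{A(y)}(X_y),\qquad f(A)=\mathbb E\,\chi_A(X),\qquad \hat\mu(B)=\sum_o\mu(o)\chi_B(o).$$
Thus $f(\emptyset)=1$, and $f$ vanishes on single pixels. Suppose $\mu$ agrees with $\lambda$ before $B$, and let $\delta=\mu-\lambda$. Expanding the products shows that $\hat\delta(B')=0$ for $B'\prec B$ and that $\hat\delta(B)=\delta[B]$.

The frontmost of the positions that hit $A$ is uniformly distributed. It and its object are independent of the relative order and the objects of the others. Therefore
$$N(A)f(A)=\sum_{x\text{ hits }A}\hat\lambda(A_x)\,f(A\setminus S_x).\tag{1}$$
Keeping $f$ fixed, define for any signed measure $\mu$
$$\Pi_\mu(A)=\sum_{x\text{ hits }A}\big(\hat\mu(A_x)f(A\setminus S_x)-\hat\mu(\emptyset)f(A)\big).$$
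This measures how $f(A)$ changes when an object from $\mu$ is pasted on top of $X$. It is linear in $\mu$, and $\Pi_\lambda=0$ by (1). So $\Pi_{\mu-\lambda}=\Pi_\mu$ can be computed from $\mu$ and the law of $X$ alone.

**A substitute for the background.** Suppose the pixels of $X$ are not independent. Let $r\ge2$ be the least size of a nonempty pattern with $f\ne0$. Any $r-1$ pixels are independent, and (1) gives
$$N(A)f(A)=\sum_{x:\ A\subseteq S_x}\hat\lambda(A-x)\qquad\text{for }1\le|A|\le r.\tag{2}$$
So every pattern of size $r$ with $f\neq0$ fits in a translate of $S$. Among those with largest pixel $0$, choose one whose least pixel is as small as possible. Call it the *seed* $E$, and let $E'$ be its translate with least pixel $v$.

Call $A$ a *left* pattern if $\max A=0$, and $G$ a *right* pattern if $\min G=v$. The simplest are $L_a=\{0\mapsto a\}$ and $R_b=\{v\mapsto b\}$. For $A$ on pixels $\le0$ and $G$ on pixels $\ge v$, put
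$$Q(A,G)=f(A\cup G)-f(A)f(G).$$
Only the position $0$ can hit both patterns, so $Q(A,G)=0$ unless $A$ is left and $G$ is right.

**Lemma 3.3 (Marker).** List all pairs $(L_a,R_b)$, then all $(E,R_b)$, then all $(L_a,E')$, and finally $(E,E')$. Some pair has $Q\neq0$. The first such pair $(C,G)$, which we call the *marker*, satisfies the following for all $A$ on pixels $\le 0$:

1. $Q(A,G')=0$ for every proper subpattern $G'$ of $G$;
2. $Q(A,G)=0$ if $A\prec C$.

For a left pattern $A$ and a right pattern $G$, let $A^-$ be $A$ without the pixel $0$, and define
$$\Psi_\mu(A,G)=\Pi_\mu(A\cup G)-f(G)\Pi_\mu(A)-f(A)\Pi_\mu(G).$$

**Lemma 3.4 (Readout).** Let $(C,G)$ be the marker, and let $\delta$ be a signed measure of total mass zero. Set $\gamma=\hat\delta(R_b)$ if $G=R_b$, and $\gamma=0$ if $G=E'$.

1. If $C=E$, then $\gamma=-\Psi_\delta(E,G)/f(E)$.
2. Let $B\subseteq S$ be nonempty, with $\hat\delta(B')=0$ for all $B'\prec B$. If $v\in B$, then $\hat\delta(B)=\Pi_\delta(B)$. Otherwise, with $A=(B+\min C-v)\cup C$,
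$$\hat\delta(B)=\Pi_\delta(B)-\frac{\Psi_\delta(A,G)-f(A^-)\Psi_\delta(L_{C(0)},G)+f(A)\gamma}{Q(C,G)}.\tag{3}$$

So the paste test determines everything except possibly the one number $\gamma$, and that only when the marker consists of two single pixels. This is the freedom that the objects $01$ and $10$ exploit. Larger shapes do not have it.

**Lemma 3.5 (Five pixels suffice).** Let $s\ge3$ and $Q(L_a,R_b)\ne0$. Suppose $\delta$ has total mass zero, and $\Pi_\delta(A)=0$ for every pattern of at most five pixels and diameter at most $4\ell$. Then $\hat\delta(R_b)=0$.

**Proof Outline.** For Lemma 3.3, an object at position $0$ destroys the correlations in $E$ and $E'$ simultaneously, which makes the two sides dependent. For Lemma 3.4, we place $B$ so that the object carrying it just touches the marker. Objects further right contribute only earlier patterns, and objects further left miss the marker. For Lemma 3.5, a surviving $\delta$ would force the $\binom s2$ positive differences of $S$ to be distinct and also to lie in $S$. Details are in Appendix A.

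*Proof of Theorem 3.2.* If $X$ is constant, so are all objects. Suppose the pixels of $X$ are not independent, and let $\mu$ generate the same law. Then $\Pi_\mu=0$, so $\delta=\mu-\lambda$ has $\Pi_\delta=0$. Lemmas 3.4(1) and 3.5 give $\gamma=0$. Induction along $\prec$ with Lemma 3.4(2) gives $\hat\delta=0$, and hence $\mu=\lambda$.

Conversely, let $X$ be white noise, and take $a$ with $0<p_a<1$. Consider the distinct distributions
$$p^{\otimes S}(o)\qquad\text{and}\qquad p^{\otimes S}(o)\big(1+\chi_a(o(0))-\chi_a(o(v))\big).\tag{4}$$
Both give the pixel distribution $p$. Their centered moments vanish on nonempty patterns, except that the second has opposite values on $L_b$ and $R_b$. By induction in (1), both have $f(A)=0$ for all nonempty $A$. So both generate $X$. ∎

*Remark.* Identifiability extends to any measurable color space. If the pixels are not independent, this is witnessed by a finite quantization of the colors. The theorem applies to every finer finite quantization, and these determine $\lambda$. In particular, $\lambda$ may describe real-valued objects, each under its own random lighting.

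### 3.3 Efficient Learning for Any Number of Objects

**Theorem 3.6.** Let $S$ be any shape with $s\ge3$ pixels, and let $k\ge1$. Every dictionary whose dead leaves field is not white noise can be recovered exactly, with probability at least $9/10$, from $M^{O(1)}$ images in $M^{O(1)}$ time. The exponent is an absolute constant. The hypothesis holds for every dictionary with $m<2^s/s^2$.

The last bound is tight up to the factor $s^2$. For two equally likely colors, both distributions in (4) are dictionaries with $m=2^s$. Telling them apart takes $\Omega(1/(n\beta))$ images, which is unbounded in $k$.

The obstacle to using (3) is that we divide by $Q(C,G)$. The seed can have more than a constant number of pixels, so its moment could conceivably be superpolynomially small. We show that this never happens.

**Lemma 3.7.** If $\lambda$ is a dictionary, $|A|=r$ and $f(A)\ne0$, then $|f(A)|\ge(mn)^{-7}$.

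**Proof Outline.** If any $r-1$ pixels are independent, then $m\binom s{r-1}p_a^{r-1}$ is an integer. Since whole objects appear with noticeable probability, the same independence forces $\binom s{r-1}$ to be polynomially bounded. So $p_a^r$ has a small denominator, which gives Lemma 3.7.

For the theorem, we use Lemma 3.1 if $\beta$ is at least inverse polynomial. Otherwise the images are close in law to $X$. We find the seed with Lemma 2.3 and use (3) as the reader. If $\gamma$ is undetermined, we try its $m+1$ possibilities and check the result with Lemma 3.5. Details are in Appendix B.

## 4 Objects of Differing Shapes

Now let $S=\{0,\dots,\ell\}^D$, with $\ell\ge1$, be only a frame. An object is a map $S\to\Sigma\cup\{\bot\}$ with at least one opaque pixel, where $\bot$ means transparent. Each image pixel takes its color from the first object that is opaque there. The shapes are arbitrary and unknown, and we want the objects up to translation.

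Identifiability now fails even for three strings.

**Proposition 4.1.** For $k=\infty$, the dictionaries $\{0001000,\ 0,\ 0000\}$ and $\{0001000,\ 00,\ 000\}$ generate the same law, which is not white noise.

*Proof.* The law is determined by the probabilities $g(T)$ that all pixels of a finite set $T$ show $1$. If two pixels of $T$ are within distance $3$, then $g(T)=0$. Otherwise, conditioning on the frontmost object that covers part of $T$ gives
$$J(T)\,g(T)=\sum_{y\in T}g(T\setminus\{y\}),$$
where $J(T)$ counts the pairs (object, position) that cover part of $T$. No all-zero string covers two pixels of $T$, so these strings contribute $5|T|$ to $J(T)$ in both dictionaries. The two recursions therefore coincide. ∎

So the cost of learning must grow with the clutter. Define the *coverage* $\rho$ by letting $e^{-\rho}$ be the probability that a given pixel shows background.

**Theorem 4.2.** Given $m$, $k$ and $\rho$, every dictionary of objects of arbitrary shapes can be recovered up to translation, with probability at least $9/10$, using $M^{O(1+\rho)}$ images and time. Conversely, for every $m\ge2$ that is a power of two, there are two one-dimensional dictionaries that take $M^{\Omega(\rho)}$ images to distinguish, whenever $\rho$ exceeds an absolute constant.

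**Proof Outline.** The law of a single placed object on $j$ pixels can be computed from image statistics at cost $e^{O((1+\rho)j)}\mathrm{poly}(M)$. Population recovery needs only $j=O(\log M)$. For the lower bound, we encode a parity in the shape, so that it is visible only when about $\log_2 m$ scattered pixels are all unobstructed. Details are in Appendix C.

## 5 Discussion

For objects of one shape, random placement does the work that incoherence was introduced to do. No amount of occlusion hides the dictionary unless the objects are dominoes or the image is white noise. When shapes differ, occlusion does destroy information, and the coverage governs the cost.

We have not optimized the exponent in Theorem 3.6. The rounding steps use the facts that the weights are multiples of $1/m$ and that the images are noiseless. We do not know whether Theorem 3.2 has a polynomially stable version for arbitrary real weights. The paste test also relies on independent draws, so sampling without replacement remains open in the cluttered regime. Finally, for differing shapes it would be interesting to find efficiently *some* dictionary that reproduces the image distribution.

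## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
- R. Arandjelović, A. Zisserman. Object discovery with a copy-pasting GAN. arXiv:1905.11369, 2019.
- A. Blum, K. Ravichandran. A model for combinatorial dictionary learning and inference. arXiv:2407.18436, 2024.
- C. Bordenave, Y. Gousseau, F. Roueff. The dead leaves model: a general tessellation modeling occlusion. *Adv. Appl. Probab.* 38, 2006.
- J. Brady, R. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. arXiv:2305.14229, 2023.
- K. Brown, P. Diaconis. Random walks and hyperplane arrangements. *Ann. Probab.* 26, 1998.
- S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.
- Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. *ITCS*, 2012.
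- C. Gommes. Surface correlation functions of dead-leaves models. arXiv:2604.11236, 2026.
- A. Lee, D. Mumford, J. Huang. Occlusion models for natural images. *Int. J. Comput. Vis.* 41, 2001.
- S. Mahncke, M. Ott, L. Reining, T. Wallis. Ideal observer for segmentation of dead leaves images. arXiv:2512.05539, 2025.
- G. Matheron. Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique, 1968.
- X. Pitkow. Exact feature probabilities in images with occlusion. arXiv:1003.2950, 2010.
- C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.* 9, 1947.
- R. Raz, A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Comput. Complexity* 14, 2005.
- T. Remez, J. Huang, M. Brown. Learning to segment via cut-and-paste. *ECCV*, 2018.
- A. Wigderson, A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

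## Appendix A: Proofs for Identifiability

### A.1 The Paste Test Across a Gap

Let $A$ be a left pattern and $G$ a right pattern, and let $G^-$ be $G$ without the pixel $v$. Pasting $o$ at position $0$ overwrites only the pixel $0$ of $A$ and the pixel $v$ of $G$. It changes their moments by
$$\Delta_o(A)=\chi_{A(0)}(o(0))f(A^-)-f(A),\qquad \Delta_o(G)=\chi_{G(v)}(o(v))f(G^-)-f(G).$$
In particular,
$$\Delta_o(E)=\Delta_o(E')=-f(E),\qquad \Delta_o(A)=f(A^-)\Delta_o(L_{A(0)})-f(A).\tag{5}$$
Define $\Gamma_\mu(A,G)=\sum_o\mu(o)\Delta_o(A)\Delta_o(G)$.

**Claim A.1.** For every signed measure $\mu$,
$$\begin{aligned}\Psi_\mu(A,G)={}&\sum_{x<0,\ x\text{ hits }A}\hat\mu(A_x)\,Q(A\setminus S_x,G)+\sum_{x>0,\ x\text{ hits }G}\hat\mu(G_x)\,Q(A,G\setminus S_x)\\&+\Gamma_\mu(A,G)-\hat\mu(\emptyset)\,N(A\cup G)\,Q(A,G).\end{aligned}\tag{6}$$

*Proof.* Let $\varphi=(\chi_A-f(A))(\chi_G-f(G))$, so that $\mathbb E\varphi(X)=Q(A,G)$. By definition, $\Psi_\mu(A,G)$ is the change in $\mathbb E\varphi$ caused by pasting $o$ at $x$, weighted by $\mu(o)$ and summed over all $o$ and all $x$ that hit $A\cup G$.

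A position $x<0$ misses $G$, so the new expectation is $\chi_{A_x}(o)Q(A\setminus S_x,G)$. A position $x>0$ misses $A$ and is symmetric. For $x=0$, the two factors of $\varphi$ now depend only on pixels $<0$ and on pixels $>v$, respectively. They are independent, so the new expectation is $\Delta_o(A)\Delta_o(G)$. ∎

### A.2 Proof of Lemma 3.3

Since $\Psi_\lambda=0$, equation (6) gives
$$N(A\cup G)\,Q(A,G)=\Gamma_\lambda(A,G)+\text{a linear combination of terms }Q(A',G),\ Q(A,G'),\tag{7}$$
where $A'$ and $G'$ range over proper subpatterns. By (5),
$$\Gamma_\lambda(A,G)=f(A^-)\,\Gamma_\lambda(L_{A(0)},G)+\frac{f(A)}{f(E)}\,\Gamma_\lambda(E,G).\tag{8}$$

Let $(C,G)$ be any listed pair such that $\Gamma_\lambda$ vanishes on all earlier pairs. We prove properties 1 and 2 for it.

*Property 1.* This is trivial if $G=R_b$, so let $G=E'$. Let $G'$ be a proper subpattern containing $v$. If $|G'|\ge2$, then $\Delta_o(G')=0$ by the minimality of $r$. If $|G'|=1$, then $\Gamma_\lambda(A,G')=0$ by (8), because the pairs $(L_a,G')$ and $(E,G')$ come earlier. In both cases $\Gamma_\lambda(A,G')=0$ for every left $A$. Induction on $|A|+|G'|$ in (7) gives $Q(A,G')=0$.

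*Property 2.* If $C=L_a$, then no $A\prec C$ is a left pattern. If $C=E$, then all pairs $(L_a,G)$ come earlier. So by (8), $\Gamma_\lambda(A,G)$ is a multiple of $f(A)$. By the choice of the seed, $f(A)=0$ for every left $A\prec E$. Property 1 and induction on $|A|$ in (7) give $Q(A,G)=0$.

With both properties, (7) reduces to
$$N(C\cup G)\,Q(C,G)=\Gamma_\lambda(C,G).\tag{9}$$
Since $\Gamma_\lambda(E,E')=f(E)^2\neq0$, there is a first pair with $\Gamma_\lambda\neq0$. Equation (9) applies to it and to all earlier pairs, so it is also the first pair with $Q\ne0$. ∎

### A.3 Proof of Lemma 3.4

In both cases $\gamma=\sum_o\delta(o)\Delta_o(G)$. Apply (6) to $\delta$. The second sum vanishes by property 1, and the last term vanishes because $\delta$ has mass zero. For $A=L_a$ the first sum vanishes too, so $\Psi_\delta(L_a,G)=\Gamma_\delta(L_a,G)$. Using (5), we get for every left $A$
$$\Psi_\delta(A,G)-f(A^-)\Psi_\delta(L_{A(0)},G)+f(A)\gamma=\sum_{x<0,\ x\text{ hits }A}\hat\delta(A_x)\,Q(A\setminus S_x,G).\tag{10}$$

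For part 1, take $A=C=E$. The right side vanishes by property 2, and $f(E^-)=0$.

For part 2, note that $\hat\delta$ vanishes on patterns with fewer pixels than $B$. So
$$\Pi_\delta(B)=\sum_{x:\ B\subseteq S_x}\hat\delta(B-x).\tag{11}$$
If $v\in B$, only $x\ge0$ occurs, and $B-x\prec B$ for $x>0$. Hence $\Pi_\delta(B)=\hat\delta(B)$.

Now let $v\notin B$. Put $z=\min C-v$ and $A=(B+z)\cup C$. Every pixel of $B+z$ is less than $\min C$.

A nonzero term on the right of (10) requires $|A_x|\ge|B|$. By property 2, it also requires $A\setminus S_x\not\prec C$. Together these force $|A\setminus S_x|=|C|$ and $\min(A\setminus S_x)\ge\min C$, so $A\setminus S_x=C$. The right side of (10) is therefore
$$Q(C,G)\sum_{x:\ B+z\subseteq S_x,\ x\text{ misses }C}\hat\delta(B+z-x).$$
Here $x<0$ holds automatically.

Without the condition that $x$ miss $C$, this sum would be $\Pi_\delta(B)$, by (11). A position that hits $C$ has $x+v\ge\min C$, that is, $x\ge z$. The position $z$ does hit $C$, and its term is $\hat\delta(B)$. The terms with $x>z$ vanish, since $B+z-x\prec B$. So the right side of (10) equals $Q(C,G)\big(\Pi_\delta(B)-\hat\delta(B)\big)$, which is (3). ∎

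### A.4 Proof of Lemma 3.5

Suppose not, and scale so that $\hat\delta(R_b)=1$.

**Step 1: One color suffices.** The one-pixel tests say that $\sum_{y\in S}\hat\delta(y\mapsto a')=0$ for each color $a'$. Apply $\Pi_\delta=0$ to the pattern with colors $a,b,b$ at $-v,0,v$. A position that hits the middle pixel leaves only isolated pixels, so it contributes zero. The remaining positions give
$$0=-\hat\delta(L_a)\,f(L_b\cup R_b)-f(L_a\cup R_b)\,\hat\delta(R_b).$$
The last term is nonzero, so $F:=f(L_b\cup R_b)\neq0$. From now on every pixel has color $b$.

**Step 2: The equations.** Write $f(t_1,\dots,t_j)$ for the moment of $j+1$ pixels with consecutive differences $t_1,\dots,t_j>0$. Thus $F=f(v)$. For $t\in\mathbb Z^D$ and $\mu\in\{\lambda,\delta\}$, put
$$\kappa(t)=|S\cap(S-t)|,\qquad h_\mu(t)=\sum_{y\in S\cap(S-t)}\hat\mu(y\mapsto b).$$
Note that $\kappa(v)=1$ and $\kappa(-t)=\kappa(t)$.

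Let $\omega=\hat\mu(\emptyset)$, which is $1$ for $\lambda$ and $0$ for $\delta$. The one-pixel test gives $h_\mu(0)=0$. The two-pixel test shows that the sum of $\hat\mu$ over the pairs in $S$ with difference $t$ is $K(t)=\omega(2s-\kappa(t))f(t)$.

We use only patterns in which one of any two consecutive differences is $v$. A position then hits either one pixel or two consecutive ones. The parts remaining on its two sides are independent, and a part with exactly one pixel has moment zero. Writing $N$ for the number of positions that hit the pattern, $\Pi_\mu=0$ becomes
$$\omega Nf(t_1,t_2)=-h_\mu(t_1)f(t_2)-f(t_1)h_\mu(-t_2),\tag{12}$$
$$\omega Nf(t_1,t_2,t_3)=-h_\mu(t_1)f(t_2,t_3)-f(t_1,t_2)h_\mu(-t_3)+K(t_1)f(t_3)+f(t_1)K(t_3).\tag{13}$$
For five pixels and $\mu=\delta$, it becomes
$$0=-h_\delta(t_1)f(t_2,t_3,t_4)-f(t_1,t_2,t_3)h_\delta(-t_4)-f(t_1)\big(h_\delta(-t_2)+h_\delta(t_3)\big)f(t_4).\tag{14}$$

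**Step 3: Solving them.** Write $h=h_\delta$ and $H=h_\lambda$, so that $h(-v)=1$. Put
$$\eta=f(v,v)/F^2,\qquad \xi=\eta^2F .$$
Fix $t>0$ in $S-S$, and abbreviate $\kappa=\kappa(t)$ and $\theta=\theta(t)=f(t)/F$.

Equation (12) for $\delta$, first at $(t,v)$ and then at $(v,t)$, gives
$$h(t)=-\theta,\qquad h(-t)=\theta.\tag{15}$$
Equation (13) for $\delta$, at $(t,v,v)$ and $(v,v,t)$, gives $f(t,v)=f(v,t)=\theta\eta F^2$.

Next, equation (12) for $\lambda$, at $(t,v)$ and $(v,t)$, reads
$$(3s-1-\kappa)\theta\eta F=-H(t)-\theta H(-v)=-\theta H(v)-H(-t).$$
The case $t=v$ is
$$(3s-2)\eta F=-H(v)-H(-v).\tag{16}$$
Subtracting $\theta$ times (16) from the previous display gives
$$H(t)-\theta H(v)=H(-t)-\theta H(-v)=\theta(\kappa-1)\eta F.\tag{17}$$

We now compute $f(v,t,v)-f(t,v,v)$ in two ways. By (14) at $(v,t,v,v)$, it equals $(1-\theta)F^2$. On the other hand, both patterns have $N=4s-2-\kappa$, and (13) for $\lambda$ gives
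$$\begin{aligned}Nf(v,t,v)/F^2&=-\theta\eta H(v)-\theta\eta H(-v)+4s-2,\\ Nf(t,v,v)/F^2&=-\eta H(t)-\theta\eta H(-v)+\theta(4s-1-\kappa).\end{aligned}$$
Equating the difference with $N(1-\theta)$ and using (17), we obtain
$$\theta-\kappa=\eta\big(H(t)-\theta H(v)\big)=\eta\big(H(-t)-\theta H(-v)\big)=\theta(\kappa-1)\xi.\tag{18}$$
For $t>0$ outside $S-S$, the quantities $\kappa,\theta,h(\pm t),H(\pm t)$ all vanish. So (15) and (18) hold for every $t>0$.

**Step 4: The shape has two pixels.** For $y\in S$ and $t\in\mathbb Z^D$, define
$$u(y)=1-\big(1+\eta H(-v)\big)\hat\delta(y\mapsto b)+\eta\hat\lambda(y\mapsto b),\qquad U(t)=\sum_{y\in S\cap(S-t)}u(y).$$
By (15), (16) and (18), for all $t>0$,
$$U(-t)=0,\qquad U(0)=s,\qquad U(t)=\theta(t)\big(2-(3s-2)\xi\big).$$
If $y>0$ were the largest pixel with $u(y)\neq0$, we would have $U(-y)=u(y)\ne0$. So $u$ is supported on the pixel $0$, and $U(t)=s\cdot\mathbf 1[t\in S]$.

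Taking $t=v$ gives $2-(3s-2)\xi=s$. Hence $\theta(t)=\mathbf 1[t\in S]$, and $1+\xi=2s/(3s-2)\neq0$.

Now use (18) once more, for $t>0$. If $t\notin S$, it gives $\kappa(t)=0$. If $t\in S$, it gives $(\kappa(t)-1)(1+\xi)=0$, so $\kappa(t)=1$. Therefore
$$\binom s2=\sum_{t>0}\kappa(t)=s-1,$$
which contradicts $s\ge3$. ∎

## Appendix B: Proofs for Efficient Learning

**Claim B.1.** Let $i\le s$, and suppose any $i$ pixels of $X$ are independent. For every function of the form $g=\alpha+\alpha'\chi_a$,
$$\sum_o\lambda(o)\sum_{T\subseteq S,\ |T|=i}\ \prod_{y\in T}g(o(y))=\binom si\alpha^i .$$

*Proof.* Let $1\le j\le i$. By (1), $\hat\lambda$ sums to zero over each translation class of $j$-pixel patterns in $S$. So it sums to zero over all $j$-subsets of $S$ colored $a$. When we expand the product, all $j$-subsets receive the same coefficient. Only the constant term survives. ∎

We also use the following fact. Each object $o$ of the dictionary satisfies
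$$\Pr[X|_S=o]\ge\frac1{mN(S)},\qquad\text{where }N(S)\le\min(n,s^2).\tag{19}$$
Indeed, the position $0$ is frontmost among those that hit $S$ with probability $1/N(S)$.

For $0<p_a<1$, put $\psi=\chi_a/\sqrt{p_a(1-p_a)}$ and $\psi_T(o)=\prod_{y\in T}\psi(o(y))$. Then $\psi^2=1+\alpha'\chi_a$ for a constant $\alpha'$.

### B.1 Proof of Lemma 3.7

Recall that $2\le r\le s$. Let $q_a$ be the denominator of $p_a$ in lowest terms. Claim B.1 with $g=p_a+\chi_a$ shows that $m\binom s{r-1}p_a^{r-1}$ is an integer. Hence $q_a^{r-1}\le m\binom s{r-1}$ for every color $a$.

Let $j=\lfloor(r-1)/2\rfloor$, and fix a color with $0<p_a<1$. By Claim B.1 with $g=\psi^2$, some object $o$ of the dictionary has
$$V:=\sum_{T\subseteq S,\ |T|=j}\psi_T(o)^2\ge\binom sj .$$
Let $Z=\sum_{|T|=j}\psi_T(o)\psi_T(X)$. Any $2j$ pixels are independent, so $\mathbb EZ^2=V$. Also $Z=V$ whenever $X|_S=o$. By (19), $V\ge V^2/(mn)$, and so $\binom sj\le mn$.

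It follows that $\binom s{r-1}\le s\binom sj^2\le s(mn)^2$. Thus $q_a^{r-1}\le(mn)^3$, and $q_a^r\le(mn)^6$, for every $a$. By (2), the number $f(A)\cdot mN(A)\prod_{y\in A}q_{A(y)}$ is an integer. Since $N(A)\le n$, the lemma follows. ∎

### B.2 White Noise Requires $m\ge2^s/s^2$

Let $X$ be white noise, and take $a$ with $0<p_a<1$. The function $g=1+\psi^2$ equals $1/p_a$ at $a$ and $1/(1-p_a)$ elsewhere. By Claim B.1 with $i=s$, some object of the dictionary has $\prod_yg(o(y))\ge2^s$. By independence, $\Pr[X|_S=o]\le2^{-s}$. Now (19) gives $ms^2\ge2^s$. ∎

### B.3 Proof of Theorem 3.6

Let $\varepsilon=M^{-K_0}$ for a sufficiently large absolute constant $K_0$. If $\beta>\varepsilon/(4n)$, run Algorithm 1 with the reader of Lemma 3.1.

Otherwise the image law is within $\varepsilon/4$ of that of $X$ on the canvas. So we can estimate, to within $\varepsilon$, the mean of any $[-1,1]$-valued function of a set of pixels of diameter at most $4\ell$. Every pattern below has such a diameter, since it lies in a chain of at most four overlapping translates of $S$. In particular, it has $N\le n$.

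We use fresh images for each of the polynomially many estimates. By Hoeffding's inequality and a union bound, all are accurate with probability at least $0.99$. Draw the list $\mathcal L$ of Algorithm 1 first, and assume that it contains the dictionary.

**Colors.** Each $p_a$ is a multiple of $1/(ms)$, so rounding finds it exactly. If some $p_a=1$, all objects are constant and we are done. Otherwise, by hypothesis, the pixels are not independent.

**Seed.** Apply Lemma 2.3 to the negative pixels $y$ of $S-S$, with vectors indexed by $(x,o)\in(-S)\times\mathcal L$:
$$u_{y,a}(x,o)=\begin{cases}\chi_a(o(y-x))&\text{if }y\in S_x,\\0&\text{otherwise.}\end{cases}$$
For $|B|\le r-1$, equation (2) gives
$$N(B\cup L_a)\,f(B\cup L_a)=\sum_{x,o}\lambda(o)\,\chi_a(o(-x))\,u_B(x,o).$$
This is linear in $u_B$. So if it is nonzero for some $B$ of size $j\le r-1$ and least pixel $y$, it is nonzero for some member of $\mathcal B(j,y)$.

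Go through the families by increasing $j$ and then increasing $y$, and estimate $f(B\cup L_a)$ for all members $B$ and all colors $a$. The first pattern with a nonzero value is a seed. By Lemma 3.7, the estimates distinguish it from all the patterns before it.

**Marker.** Consider a pair $(C,G)$ from the list in Lemma 3.3. Each factor $\Delta_o$ in $\Gamma_\lambda(C,G)$ is either always a multiple of $1/(ms)$ or is the constant $-f(E)$. So by (9) and Lemma 3.7, the marker has $|Q(C,G)|\ge M^{-O(1)}$. All earlier pairs have $Q=0$. We therefore find the marker by estimating $Q$ along the list.

**Reader.** Let $\mu$ agree with $\lambda$ before $B$, and let $\delta=\mu-\lambda$. Each $\Pi_\delta(A)=\Pi_\mu(A)$ is a combination of values of $f$, with known coefficients of total absolute value at most $2n$. The formulas of Lemma 3.4 divide only by $f(E)$ and $Q(C,G)$. If $C=E$ or $G=E'$, they therefore give $\hat\delta(B)=\delta[B]$ with error $\varepsilon M^{O(1)}\le1/(3m)$. Algorithm 1 then returns $\lambda$.

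**The remaining case.** Suppose the marker is $(L_a,R_b)$. Then $\gamma=\mu[R_b]-\lambda[R_b]$. Run Algorithm 1 once for each guess of $\lambda[R_b]$ in $\{0,1/m,\dots,1\}$, abandoning a run if its linear program is infeasible. Accept an output $\mu$ if:

- its weights are multiples of $1/m$;
- $\mu[R_b]$ equals the guess;
- $\Pi_\mu(A)=0$ for all patterns of at most five pixels and diameter at most $4\ell$.

Up to translation there are $M^{O(1)}$ such patterns. For each of them, the recursion (1) involves at most $32$ subpatterns, so $\Pi_\mu(A)$ is a rational number with denominator $M^{O(1)}$. Our estimates therefore decide the last condition exactly.

The correct guess returns $\lambda$, which is accepted. Conversely, if $\mu$ is accepted, Lemma 3.5 gives $\mu[R_b]=\lambda[R_b]$. So the guess was correct, and $\mu=\lambda$.

The last sentence of the theorem is Section B.2. ∎

## Appendix C: Proof of Theorem 4.2

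Let $u\ge1/n$ be the probability that one randomly placed object is opaque at a given canvas pixel. Then $e^{-\rho}=(1-u)^k$, so $ku\le\rho$ and $k\le\rho n$. We use the inequality $1-x\ge e^{-2x}$ for $0\le x\le2/3$.

### C.1 Upper Bound

Let $W$ be a cube of side $2\ell+1$ in the canvas, with center $y_0$. Let $\pi$ be the law of one randomly placed object restricted to $W$, viewed as an element of $(\Sigma\cup\{\bot\})^W$. It has at most $mn$ atoms, whose weights are multiples of $1/(mn)$.

An object that is opaque at $y_0$ lies entirely in $W$. So the atoms whose least opaque pixel is $y_0$, with their weights, give the dictionary up to translation. It suffices to recover $\pi$.

**Small marginals.** Let $B$ be a pattern in $W$, and let $Y\subseteq W$ be disjoint from it. Let $\pi(B,Y)$ be the probability of agreeing with $B$ and being transparent on $Y$. At most a fraction $(3\ell+1)/(5\ell+1)\le2/3$ of the positions hit $W$. Hence
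$$\pi(\emptyset,Y)^k\ge\big(1-\min(2/3,|Y|u)\big)^k\ge e^{-2\rho|Y|}.$$

Let $P_i(B,Y)$ be the probability that an image of $i$ objects shows $B$ and has background on $Y$. Then $P_0(B,Y)=\mathbf 1[B=\emptyset]$. Conditioning on the front object gives
$$P_i(B,Y)=\sum_{B'\subseteq B}\pi\big(B',\,Y\cup(B\setminus B')\big)\,P_{i-1}(B\setminus B',Y).$$

If $B=\emptyset$, then $P_k(\emptyset,Y)=\pi(\emptyset,Y)^k$. Replacing $\pi(\emptyset,Y)$ by any other nonnegative multiple of $1/(mn)$ changes this by at least $e^{-2\rho|Y|}/(mn)$.

If $B\ne\emptyset$, then $P_k(B,Y)=\alpha\,\pi(B,Y)+\alpha'$, with $\alpha\ge\pi(\emptyset,Y)^{k-1}$. The recursion computes $\alpha$ and $\alpha'$ from the values $\pi(B',Y')$ with $B'\subsetneq B$ and $Y\subseteq Y'\subseteq Y\cup(B\setminus B')$. There are at most $3^{|B|}$ of these.

So we can find $\pi(B,Y)$ exactly by estimating and rounding these values in order of increasing $|B'|$. The cost is $e^{O((1+\rho)(|B|+|Y|))}\mathrm{poly}(M)$, which is $M^{O(1+\rho)}$ when $|B|+|Y|=O(\log M)$.

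**From marginals to atoms.** We follow the population recovery method. Suppose we know the marginal of $\pi$ on the first $i$ pixels of $W$. Extending its atoms by one pixel gives $R\le(c+1)mn$ candidates.

Within any nonempty set of candidates, some member is singled out by at most $\log_2R$ pixels. To find it, repeatedly choose a pixel on which the remaining members disagree, and keep those with its least frequent value.

Apply this to the candidates whose weights are still unknown. Compute the marginal probability of the identifying values, and subtract the known weights of the other candidates that share them. This gives one more weight. Repeating gives the marginal on $i+1$ pixels, and eventually $\pi$. ∎

### C.2 Lower Bound

Let $m=2^{j-1}$ with $j\ge2$, and let $T=\{1,2,4,\dots,2^{j-1}\}$. Take one color, $\ell=m$ and $d=4m+1$, so that $n=5m+1$ and $M=2^{\Theta(j)}$.

The objects are opaque on the sets $\{0\}\cup T'$ with $T'\subseteq T$. The first dictionary uses the subsets of even size, and the second uses those of odd size. Both have $u=(1+j/2)/n$, so $\rho\le2kj/n$.

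Switch the $k$ objects of an image from the first dictionary to the second, one at a time. At each step, condition on the position $x$ of the switched object and on all the other objects. With one color, the image is just the union of the opaque sets. Any $j-1$ membership bits of $T'$ are uniform in both dictionaries. So the switch has no effect on the law unless $x+T$ lies in the canvas and no other object covers any of it.

The nonzero differences of $T$ are distinct, so $|T-T|\ge j^2/2$. When $x+T$ lies in the canvas, an object at a position in $x+T-T$ covers part of it with probability at least $1/2$. For $k\ge2$, the total variation distance between the two image laws is therefore at most
$$k\exp\Big(-\frac{(k-1)j^2}{4n}\Big)\le\rho n\,e^{-\rho j/16}.$$
Distinguishing the dictionaries takes $\Omega\big(e^{\rho j/16}/(\rho n)\big)$ images. This is $M^{\Omega(\rho)}$ once $\rho$ exceeds an absolute constant. ∎
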